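# Arbitrary Returns to Menu Size in a Mean-Field Model of Insurance with Risk Interdependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an insurer's optimal profit depends on the number of contracts it may offer in the mean-field model of Cohen, He and Liu, whose experiments show little gain beyond two contracts. We consider markets with constant loss variance in which agents differ only in risk aversion. Premiums may have either sign, and a menu is evaluated at its best equilibrium. With independent risks, optimal profit per contract is nonincreasing in the menu size. For every positive value of the interdependence parameter we show that, as the other primitives vary, every bounded, nonnegative, nondecreasing sequence is a uniform limit of profit curves. This holds with an arbitrarily narrow range of risk aversion and, in a second family of markets, with near-optimal menus whose equilibria are unique. We also determine how many contracts are needed, in the worst case, to lose at most a fixed fraction of the profit available under noiseless pre-screening. If $H$ is the ratio of the largest to the smallest risk aversion, this number is $\Theta(\log H)$ with interdependence and bounded without it. For finitely many menu sizes, arbitrary profit curves persist with smooth, strictly convex loss functions and nonnegative premiums.

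**Keywords:** mean-field games, insurance contract design, menu size, moral hazard, risk interdependence

**AMS Classification:** 91A16, 91B41, 91B43, 91A65

## 1. Introduction

We ask how many contracts a monopoly insurer needs when the risks of its customers are interdependent. The setting is the model of Cohen, He and Liu [3]. Each agent's loss depends on her own effort and, through a parameter $x$, on the average effort. A contract combines a premium, partial coverage, and a discount tied to a noisy pre-screening signal of effort.

Let $\Pi_K$ be the optimal profit from at most $K$ contracts. For a population that differs only in risk aversion, the numerical searches in [3, Section 5] find profits of $0.4026$, $0.4635$ and $0.4668$ with one, two and three contracts. The comparison proved there is $\Pi_2\ge\Pi_1$, by an argument that shows $\Pi_K$ is nondecreasing. The numbers suggest a stronger theorem, such as diminishing returns or a guarantee for short menus. We show that monotonicity is essentially all that holds in general, and we find the sharp order of the additive guarantee that remains when the loss variance is constant.

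**Literature review.** In the screening model of Mussa and Rosen [10], Wong [14] proves that the marginal benefit of an additional menu item is diminishing. He and Bergemann, Yeh and Zhang [1] obtain losses of order $K^{-2}$ for one-dimensional types. In richer models a short menu can be far from optimal, as shown by Hart and Nisan [5] for auctions and by Guruganesh et al. [4] for contracts. Lahr, Niemeyer and Pycia [7] show that optimal menus are generically infinite with multidimensional types.

Even where long menus help, a short menu typically secures its proportional share. Bernasconi, Castiglioni and Celli [2] prove a tight guarantee of this kind for the sale of hidden actions. Closest to our constructions is the two-sided model of Liu, Ma and Xiao [8], in which a platform screens both providers and consumers. They prove that $K$ offers earn at least a fraction $K/n$ of the profit of an optimal menu with $n\ge K$ offers, and that the additive loss is $O(1/K)$ times the mean consumer value. Our examples show that no proportional guarantee survives risk interdependence, even with one-dimensional types.

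Contracting with externalities, including the design of offers that rule out unwanted equilibria, is studied by Segal [11, 12]. The observation that an insurer can profit by using pre-screening to raise the effort of interdependent agents is due to Khalili, Naghizadeh and Liu [6]. Our constructions build on it.

**Our contribution.** Except in Corollary 3.1, agents differ only in risk aversion, the loss variance is constant, and premiums may be negative. As in [3, Section 5], $\Pi_K$ refers to the best equilibrium.

First, for each $x>0$, every bounded, nonnegative, nondecreasing sequence is uniformly close to the profit curve $(\Pi_K)$ of some market (Theorem 3.1). For example, every menu of a hundred contracts can be almost worthless while one more contract earns almost the full optimum. The market can be chosen with an arbitrarily narrow range of risk aversion. Alternatively, it can be chosen so that near-optimal menus have unique equilibria. At $x=0$, in contrast, $\Pi_{K+1}\le(1+1/K)\Pi_K$.

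Second, for finitely many menu sizes, arbitrary curves also occur with smooth, strictly convex loss functions, a density of types, and the compact contract sets of [3] (Corollary 3.1). This holds under the best- and worst-equilibrium criteria simultaneously.

Third, let $H$ be the ratio of the extreme risk aversions and $R$ the optimal profit under noiseless pre-screening. For fixed $x>0$ and $\varepsilon\in(0,1)$, the worst-case number of contracts needed to come within $\varepsilon R$ of the optimum is $\Theta(\log H)$ (Theorem 4.1). At $x=0$ it is at most $2\lceil1/\varepsilon\rceil$.

**Economic implications.** With independent risks and constant variance, a contract that loses money can always be withdrawn. With interdependent risks it may be indispensable. In our markets the insurer pays the more risk-tolerant agents for extra effort, which makes the network safe enough to insure the more risk-averse agents. These subsidies are paid through a noisy signal, so different agents need different contracts. A small gain from the last contract added therefore says nothing about the gain from the next.

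**Methodological challenges and proof techniques.** The main task is to bound the profit of every menu at every equilibrium. We reduce the insurer's problem to buying effort from some agents and selling full coverage to others. The cost of effort depends on the menu size, and we design the demand for coverage to convert that dependence into the prescribed sequence. Uniqueness is obtained from one contract that offers full coverage and induces maximal effort. The logarithmic upper bound follows by thinning a menu while preserving the average effort exactly.

**Organization.** Section 2 gives the model and the benchmark with independent risks. Section 3 treats the possible profit curves, Section 4 the number of contracts needed, and Section 5 open questions. Full proofs are in the appendix.

## 2. Mean-Field Model with Contract Menus

### 2.1. Menus and Equilibria

A *market* consists of an interdependence parameter $x\ge0$, an effort bound $E>0$, continuous convex functions $\mu$ and $\lambda\ge0$ on $[0,(1+x)E]$, and a compactly supported distribution $\pi$ of types $(\gamma,c,\sigma)\in(0,\infty)\times[0,\infty)^2$. The components of a type are risk aversion, effort cost and pre-screening noise.

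Write $y$ for $x$ times the average effort. An agent with effort $e\in[0,E]$ has a Gaussian loss with mean $\mu(z)$ and variance $\lambda(z)$, where $z=e+y$. Under a contract $(p,\alpha,\beta)\in\mathbb R\times[0,\infty)\times[0,1]$, her certainty-equivalent cost is

$$
p+(c-\alpha)e+(1-\beta)\mu(z)+\tfrac12\gamma\big(\alpha^2\sigma^2+(1-\beta)^2\lambda(z)\big).\tag{2.1}
$$

A *menu* is a finite list of contracts. The agent's *options* are these contracts and the outside option $(0,0,0)$.

**Definition 2.1.** An *equilibrium* of a menu is a joint law of type, option and effort, with type marginal $\pi$, under which the option and effort almost surely minimize (2.1) at $y=x\,\mathbb E e$. Its *profit* is $J=\mathbb E[p-\alpha e-\beta\mu(z)]$. With $\mathscr C$ ranging over menus of at most $K$ contracts, set

$$
\Pi_K=\sup_{\mathscr C}\ \sup_{\text{equilibria}}J,\qquad
\underline\Pi_K=\sup_{\mathscr C}\ \inf_{\text{equilibria}}J,\qquad
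\Pi_\infty=\sup_K\Pi_K .
$$

Anonymous games with a compact metric action space and payoffs continuous in the action and the action distribution have equilibrium distributions [9]. Hence every menu has an equilibrium, and $0\le\underline\Pi_K\le\Pi_K$.

**Remark 2.1.** In [3], effort is a function of the type and the option. By convexity, replacing effort by its conditional mean gives such an equilibrium with at least the same profit, so this convention does not affect $\Pi_K$. Unlike [3], we allow $p<0$. Corollary 3.1 restores the restriction $p\ge0$.

### 2.2. Constant-Variance Markets

A *constant-variance market* is one in which $c$ and $\sigma$ are common to all agents and $\lambda$ is a positive constant. After rescaling $\gamma$ and $\sigma$ we take $\lambda=2$, and we write $\nu=\sigma^2/2$. We regard $\pi$ as the law of $\gamma$, with extreme support points $\gamma_{\min}$ and $\gamma_{\max}$. Let $Q$ be its left-continuous quantile function, with $Q(0)=\gamma_{\min}$ and $Q(1+)=\gamma_{\max}$. Define

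$$
H=\frac{\gamma_{\max}}{\gamma_{\min}},\qquad
W(b)=\max_P\,(P-b)^+\pi[P,\infty)=\max_{0\le d\le1}d\big(Q((1-d)+)-b\big),\qquad R=W(0).
$$

Fix $y$. A *plan* is a pair $(\alpha,\beta)$ together with an effort $e$ that minimizes (2.1). The set of such efforts does not depend on $\gamma$ or $p$. For a plan sold at premium $p$, put

$$
r=1-(1-\beta)^2-\nu\alpha^2,\qquad
\ell=ce+\mu(z)-\min_{e'\in[0,E]}\{ce'+\mu(e'+y)\},\qquad
t=p-\alpha e-\beta\mu(z)+\ell .
$$

Here $r\le1$ measures the risk removed from the agent, and $\ell\ge0$ is the cost of distorting her effort. Relative to the outside option, the agent gains $\gamma r-t$ and the insurer earns $t-\ell$.

An *allocation* is a finitely supported distribution on plans. With $F(u)=\mathbb P(r\le u)$, let

$$
A^+=\int_0^1Q(F(u)+)\,(1-F(u))\,du,\qquad A^-=\int_{-\infty}^0Q(F(u))\,F(u)\,du .
$$

Call an equilibrium *simple* if agents who choose the same option exert the same effort. The next lemma is the demand-profile formula of nonlinear pricing [10, 13], applied on both sides of $r=0$.

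**Lemma 2.1.** *Consider a constant-variance market.*

*(a) Every equilibrium can be replaced by a simple equilibrium of the same menu with at least the same profit. In a simple equilibrium, $\mathbb E[t\mathbf 1_{r>0}]\le A^+\le R$ and $J\le A^+-A^--\mathbb E\ell$.*

*(b) Suppose an allocation at $y$ satisfies $x\,\mathbb Ee=y$ and uses at most $K$ plans besides the outside option. Then it arises in an equilibrium of a menu of at most $K$ contracts, with $J=A^+-A^--\mathbb E\ell$.*

In particular $\Pi_\infty\le R$. If $\sigma=0$, the pair $(\alpha,\beta)=(c,1)$ has $r=1$ and makes every effort optimal, including the outside effort. Part (b) then gives $\Pi_1=R$. So $R$ is the optimal profit under noiseless pre-screening.

### 2.3. Independent Risks

The following benchmark uses known arguments; compare [2, 5, 14] and especially [8, Sections 3 and 5].

**Proposition 2.1.** *In a constant-variance market with $x=0$, the sequence $\Pi_K/K$ is nonincreasing, and $\Pi_\infty-\Pi_{2m}\le R/m$ for every integer $m\ge1$.*

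Lemma 2.1 and Proposition 2.1 are proved in Sections A.1 and A.2.

## 3. Profit Curves under Risk Interdependence

### 3.1. Every Monotone Curve Can Be Approximated

**Theorem 3.1.** *Let $x>0$ and $\varepsilon>0$, and let $0\le a_1\le a_2\le\cdots$ be bounded.*

*(i) For every $H_0>1$, there is a constant-variance market with interdependence $x$ and $H\le H_0$ such that $|\Pi_K-a_K|\le\varepsilon$ for all $K\ge1$.*

*(ii) There is a constant-variance market with interdependence $x$ such that, for all $K\ge1$,*

$$
a_K-\varepsilon\le\underline\Pi_K\le\Pi_K\le a_K+\varepsilon .
$$

*In this market, for each $K$, some menu of at most $K$ contracts has a unique equilibrium and earns at least $a_K-\varepsilon$.*

*In both parts $\mu$ is strictly decreasing.*

Every profit curve of a constant-variance market is bounded, nonnegative and nondecreasing. The theorem therefore identifies the uniform closure of these curves for each $x>0$.

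*Sketch of the proof.* A large effort cost ensures that any contract removing a significant amount of risk induces zero effort. The profit from selling coverage is then essentially a function of $y$. In part (i), raising a rescaled version of $y$ by $s$ with $k$ contracts costs about $\theta_ks^2$. We make the differences $\theta_k-\theta_{k+1}$ lie on widely separated scales and add one group of buyers for each scale. The details are in Section A.4. Part (ii) follows from the next proposition. ∎

**Proposition 3.1.** *Let $x>0$ and $0<\delta\le\min\{1/10,1/x\}$. There is $C=C(x,\delta)$ with the following property. Let $n\ge1$ and $0\le a_1\le\dots\le a_{n+2}=1$, and put $a_K=1$ for $K>n+2$. Then there is a constant-variance market with interdependence $x$, strictly decreasing $\mu$, $R=1$ and $H\le C^n$ in which, for every $K\ge 1$:*

*(a) $\Pi_K\le a_{K+\lfloor4\delta n\rfloor}+\delta$;*

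*(b) some menu of at most $K$ contracts has a unique equilibrium, with profit at least $a_K-14\delta$.*

*Sketch of the proof.* There are $n$ groups that can each provide a fixed amount of extra effort cheaply, but each needs its own contract. The buyers worth $a_K$ become profitable just beyond what $K-2$ groups provide. One further contract closes this gap and rules out all lower values of $y$. The last contract sells coverage. See Section A.5. ∎

### 3.2. Smooth Markets with Restricted Contracts

**Corollary 3.1.** *Let $x>0$, $\varepsilon>0$ and $0\le a_1\le\dots\le a_N$. There is a market with interdependence $x$ in which $\mu$ and $\lambda$ are positive, smooth, strictly decreasing and strictly convex, $c$ and $\sigma$ are common, and $\gamma$ has a bounded density, with the following property. When contracts are restricted to a suitable box*

$$
[0,p_{\max}]\times[\alpha_{\min},\alpha_{\max}]\times[0,\beta_{\max}],\qquad\beta_{\max}<1,
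$$

*we have $a_K-\varepsilon\le\underline\Pi_K\le\Pi_K\le a_K+\varepsilon$ for all $K\le N$. One may require either $\alpha_{\min}=0$ or $\alpha_{\min}>0$. One may also replace the common $c$ and $\sigma$ by a bounded joint density of $(\gamma,c,\sigma)$.*

*Sketch of the proof.* Limits of equilibria are equilibria, so the two-sided bound of Theorem 3.1(ii) is stable under perturbation. See Section A.6. ∎

**Remark 3.1.** These markets are worst-case examples. Their primitives depend on $x$, $\varepsilon$ and the sequence, and some are very large. Although $x$ may be arbitrarily small, we do not claim that they satisfy the contraction condition (U6) of [3].

## 4. The Number of Contracts Needed

By Theorem 3.1(i), no menu size depending only on $x>0$ and $H>1$ secures a fixed positive share of $\Pi_\infty$. An additive guarantee does hold.

**Theorem 4.1.** *(i) In every constant-variance market, with premiums of either sign allowed, and for every integer $m\ge1$,*

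$$
\Pi_\infty-\Pi_{3m+3}\le2\big(H^{1/m}-1\big)R .
$$

*(ii) For $x>0$ and $\varepsilon\in(0,1)$ there is $C=C(x,\varepsilon)$ with the following property. For every $n\ge2$, some constant-variance market with interdependence $x$ and $H\le C^n$ has $\Pi_K\le\varepsilon R$ for all $K\le n/2$, while a menu of $n+2$ contracts has a unique equilibrium and earns at least $(1-\varepsilon)R$.*

Consider the least $K$ that guarantees $\Pi_\infty-\Pi_K\le\varepsilon R$ in all constant-variance markets with interdependence $x$ and risk-aversion ratio at most $H>1$. By (i), it is at most $3\lceil\log H/\log(1+\varepsilon/2)\rceil+3$. By (ii), applied with $(1-\varepsilon)/3$ in place of $\varepsilon$, it has exact order $\log H$ as $H\to\infty$ for every $x>0$. For $x=0$ it is at most $2\lceil1/\varepsilon\rceil$, by Proposition 2.1.

*Sketch of the proof.* For (i), split the population into $m+1$ blocks on which risk aversion varies by a factor of at most $H^{1/m}$. Three plans per block suffice to preserve its mass, its effort and its risk transfer. Part (ii) is Proposition 3.1 for a sequence with one jump. See Section A.7. ∎

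## 5. Conclusions and Future Outlook

The small gain from a third contract observed in [3] is not a consequence of the model's general assumptions. For any positive interdependence, the profit curve can approximate any bounded, nonnegative, nondecreasing sequence. With constant variance and unrestricted premiums, logarithmically many contracts are necessary and sufficient for an additive guarantee.

We leave three questions open. The first is whether the two parts of Theorem 3.1 can hold in the same market. The second is whether Theorem 4.1(i) extends to nonnegative premiums or effort-dependent variance. The third is whether a contraction condition imposed on all menus restricts the profit curve.

## References

1. D. Bergemann, E. Yeh and J. Zhang. Nonlinear pricing with finite information. Cowles Foundation Discussion Paper 2297, 2021.
2. M. Bernasconi, M. Castiglioni and A. Celli. Agent-designed contracts: How to sell hidden actions. arXiv:2402.16547, 2024.
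3. A. Cohen, R. He and M. Liu. A principal-agent mean-field game model of insurance with risk interdependence. arXiv:2607.17214, 2026.
4. G. Guruganesh, J. Schneider, J. Wang and J. Zhao. The power of menus in contract design. arXiv:2306.12667, 2023.
5. S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *J. Econom. Theory* 183:991–1029, 2019.
6. M. M. Khalili, P. Naghizadeh and M. Liu. Designing cyber insurance policies: The role of pre-screening and security interdependence. *IEEE Trans. Inf. Forensics Secur.* 13:2226–2239, 2018.
7. P. Lahr, A. Niemeyer and M. Pycia. Complex menus in discriminatory pricing. arXiv:2611.07128, 2026.
8. Y. Liu, M. Ma and M. Xiao. Two-sided screening in quality-differentiated markets. arXiv:2611.06097, 2026.
9. A. Mas-Colell. On a theorem of Schmeidler. *J. Math. Econom.* 13:201–206, 1984.
10. M. Mussa and S. Rosen. Monopoly and product quality. *J. Econom. Theory* 18:301–317, 1978.
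11. I. Segal. Contracting with externalities. *Quart. J. Econom.* 114:337–388, 1999.
12. I. Segal. Coordination and discrimination in contracting with externalities: Divide and conquer? *J. Econom. Theory* 113:147–181, 2003.
13. R. Wilson. *Nonlinear Pricing*. Oxford University Press, 1993.
14. A. C. L. Wong. The choice of the number of varieties: Justifying simple mechanisms. *J. Math. Econom.* 54:7–21, 2014.

## Appendix A. Proofs

We use one change of units. Multiplying $\mu,c,\gamma,p,\alpha$ by a positive constant and dividing $\sigma$ by it multiplies (2.1), all profits and $R$ by that constant. It leaves $x$, $H$ and equilibrium behavior unchanged.

### A.1. Proof of Lemma 2.1

**Step 1. Simple equilibria.** The optimal efforts under an option form an interval that does not depend on $\gamma$. Replace the efforts of those who choose the option by their mean. This preserves optimality and $y$, and by Jensen's inequality it does not lower $J$.

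**Step 2. The upper bound.** Options in use with the same $r$ have the same $t$. Let $r_1<r_2<\cdots$ be the positive values in use, with corresponding values $t_j$, and put $r_0=t_0=0$. Let $q_j=(t_j-t_{j-1})/(r_j-r_{j-1})$.

An agent who chooses $r_j$ has $\gamma\ge q_j$, and also $\gamma\le q_{j+1}$ unless $r_j$ is the largest value. Thus $q_j$ is nondecreasing, and every agent with $r\ge r_j$ has $\gamma\ge q_j$. It follows that $q_j\le Q(F(u)+)$ for $u\in[r_{j-1},r_j)$. Therefore

$$
\mathbb E[t\mathbf 1_{r>0}]=\sum_j(r_j-r_{j-1})\,q_j\,\mathbb P(r\ge r_j)\le A^+ .
$$

The integrand of $A^+$ is at most $R$, so $A^+\le R$.

Symmetrically, the slope of $t$ between consecutive nonpositive values of $r$ is at least the type of every agent at or below the lower value. It is therefore at least $Q(F(u))$ on that interval, which gives $\mathbb E[t\mathbf 1_{r<0}]\le-A^-$. An option in use with $r=0$ has $t\le0$. This proves (a).

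**Step 3. Implementation.** Put $q(u)=Q(F(u))$ for $u<0$ and $q(u)=Q(F(u)+)$ for $u\ge0$. Choose premiums so that $t=\int_0^rq(u)\,du$. This also holds for the outside option.

Assign plans to the quantiles $v\in(0,1)$ in increasing order of $r$. For almost every $v$, its assigned $r$ satisfies $F(u)<v$ for $u<r$ and $F(u)>v$ for $u\ge r$. Thus $Q(v)-q(u)$ is nonnegative for $u<r$ and nonpositive for $u\ge r$. So the assigned plan maximizes the gain of type $Q(v)$. Finally, $\mathbb Et=A^+-A^-$ by Fubini's theorem. ∎

### A.2. Proof of Proposition 2.1

**Step 1. Profit per contract.** Since $x=0$, we always have $y=0$. In a simple equilibrium with $K+1$ contracts, the margin $t-\ell$ of a contract does not depend on who buys it. Delete all unused contracts and those with negative margin. If $K+1$ remain, delete the one with the smallest total profit. Agents whose option remains keep it, and the others move to options with nonnegative margin. Hence $\Pi_K\ge\frac K{K+1}\Pi_{K+1}$.

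**Step 2. The additive bound.** Take a simple equilibrium with $J>0$, and let $\bar r\in(0,1]$ be the largest $r$ in use. Let $B$ be the lower convex envelope on $[0,\bar r]$ of the origin and the points $(r,\ell)$ in use with $r>0$. Then $B'\ge0$ and $\ell\ge B(r^+)$. Lemma 2.1(a) gives $J\le\int_0^{\bar r}W(B'(u))\,du$.

For each $i=1,\dots,m$, keep the endpoints of one linear piece of $B$ that contains $i\bar r/m$. Let $\tilde B$ interpolate the origin and these at most $2m$ vertices. Let $d(b)$ be the largest maximizing mass in the definition of $W(b)$; it is nonincreasing in $b$. Since $\tilde B$ is convex, $\mathbb P(r>u)=d(\tilde B'(u))$ defines an allocation on the kept vertices and the outside option. By Lemma 2.1(b), it earns $\int_0^{\bar r}W(\tilde B')$.

Each piece of $\tilde B$ on which $\tilde B\ne B$ has length at most $1/m$. On such a piece, $W(B')-W(\tilde B')$ is at most the oscillation of $W(B')$ over its interior. As $W(B')$ is monotone with values in $[0,R]$, these oscillations sum to at most $R$. ∎

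### A.3. A Common Form for the Constructions

Let $x>0$, $E\ge1$, $\nu\ge1$ and $0<\omega\le1$. Let $g$ be convex and $L$-Lipschitz on $[0,(1+x)E]$, with unique minimum $g(1)=0$. Both constructions take

$$
c=\frac{2(L+1)}{\omega},\qquad\mu(z)=g(z)-cz.\tag{A.1}
$$

Then $\mu$ is convex and strictly decreasing. An uninsured agent chooses $z^o=\max\{1,y\}$, and $\ell=g(z)-g(z^o)$. Define

$$
\Delta=z-z^o,\qquad\tau=(1+x)y-x,\qquad\bar\tau=\min\{\tau,1\},\qquad G(\tau)=g\Big(\frac{x+\tau}{1+x}\Big)\quad(-x\le\tau\le1).
$$

We specify $g$ on $[0,1]$ by specifying $G$. An option with $\Delta>0$ is called an *incentive option*.

**Lemma A.1.** *For $y\le1$, the condition $y=x\,\mathbb Ee$ is equivalent to $\tau=x\,\mathbb E\Delta$. In every simple equilibrium of a menu of at most $K$ contracts:*

*(a) $\bar\tau\le x\,\mathbb E\Delta^+$;*

*(b) every incentive option has $r\le\omega-\nu g'(z-)^2$;*

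*(c) $J\le\omega R+W(G(\bar\tau))-A^-$;*

*(d) if $J>\omega R$, at most $K-1$ incentive options are in use.*

*Proof.* If $y\le1$, then $e=\Delta+1-y$, which gives the equivalence and (a). If $y>1$, then $\bar\tau=1<y=x\,\mathbb E\Delta$.

Whenever $e>0$, the left derivative of (2.1) at $e$ is nonpositive, that is,

$$
\alpha\ge\beta c+(1-\beta)g'(z-).\tag{A.2}
$$

For an incentive option, $s=g'(z-)\in(0,L]$. Since $c\ge2L$, (A.2) gives $\alpha\ge s+\beta c/2$. Therefore

$$
r\le2\beta-\nu s^2-\beta^2c^2/4\le4/c^2-\nu s^2\le\omega-\nu s^2,
$$

which is (b).

If $r>0$, then $\alpha<1$. If also $e>0$, then (A.2) gives $r\le2\beta<2(L+1)/c=\omega$. So $r>\omega$ forces $e=0$ and $\ell=G(\bar\tau)$. Hence $\ell\ge G(\bar\tau)(r-\omega)^+$ for every option, and

$$
A^+-\mathbb E\ell\le\omega R+\int_\omega^1\big(Q(F(u)+)-G(\bar\tau)\big)(1-F(u))\,du\le\omega R+W(G(\bar\tau)).
$$

This proves (c). Finally, $J>\omega R$ implies $A^+>\omega R$, so some contract in use has $r>\omega$. By (b) it is not an incentive option, which proves (d). ∎

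### A.4. Proof of Theorem 3.1(i)

After changing the sequence by at most $\varepsilon/4$, we may assume that $a_1>0$ and that $a_K=a_{n+1}$ for $K\ge n+1$, where $n\ge2$. Fix $h\in(0,1/4]$ with $1+4h\le H_0$. We first choose a small $\rho\le1/2$ and then let $\delta\downarrow0$.

**Step 1. The cost of effort with $k$ contracts.** For $i=1,\dots,n$, let $\psi=1+h\sum_{j=1}^{i-1}\rho^j$ on the cell $((i-1)/n,i/n]$. Thus $1\le\psi\le1+h$. Let $\mathcal F_k$ be the set of nonincreasing step functions $f\ge0$ on $(0,1)$ with $\int f=1$ and at most $k$ positive values. Put

$$
\theta_k=\inf_{f\in\mathcal F_k}\int_0^1\psi f^2\in[1,2].
$$

Let $\theta=1/\int\psi^{-1}$ and $f_0=\theta/\psi\in\mathcal F_n$. Whenever $\int f=1$,

$$
\int\psi f^2=\theta+\int\psi(f-f_0)^2 .
$$

Hence $\theta_k=\theta$ for $k\ge n$. We claim that

$$
\frac{h^2\rho^{2k}}{64n}\le\theta_k-\theta\le32h^2\rho^{2k}\qquad(1\le k<n).\tag{A.3}
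$$

Indeed, $f_0\ge1/2$, and its $i$th jump has size between $h\rho^i/4$ and $2h\rho^i$. For $f\in\mathcal F_k$, one of the first $k+1$ values of $f_0$ is therefore at distance at least $h\rho^k/8$ from every value of $f$. This gives the lower bound. Averaging $f_0$ over the cells $k,\dots,n$ changes it by at most $4h\rho^k$, which gives the upper bound.

**Step 2. The value of effort.** Put $b_j=\rho^{1/2-j}$ and define the affine functions

$$
\Lambda_0(s)=a_1(1+s/b_n),\qquad\Lambda_j(s)=a_{j+1}+2b_js-b_j^2/\theta_j\quad(1\le j\le n).
$$

For $j,k\ge1$,

$$
\max_s\,\{\Lambda_j(s)-\theta_ks^2\}=a_{j+1}+b_j^2(1/\theta_k-1/\theta_j).
$$

By (A.3), as $\rho\downarrow0$ this is at most $a_{j+1}+O(\rho)$ if $j\le k$, and it tends to $-\infty$ if $j>k$. For $j=0$ the maximum is at most $a_1+a_1^2/(4b_n^2)$. We may therefore fix $\rho$ so that

$$
\Lambda_j(s)-\theta_ks^2\le a_{k+1}+\varepsilon/2\qquad\text{for all }0\le j\le n,\ k\ge1,\ s\in\mathbb R.\tag{A.4}
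$$

We also take $\rho$ small enough that the slopes $\Lambda_j'$ increase with $j$ and the zeros $\zeta_j$ of $\Lambda_j$ satisfy $\zeta_0=-b_n<0<\zeta_1<\dots<\zeta_n<b_n$.

**Step 3. The market.** Let $G_0(s)=1+3h-hs/b_n$, $P_j=G_0(\zeta_j)$ and $D_j=\delta^3b_n\Lambda_j'/h$. Then $1+4h=P_0>\dots>P_n>1+2h$, the $D_j$ increase, and

$$
D_j\big(P_j-G_0(s)\big)=\delta^3\Lambda_j(s).\tag{A.5}
$$

Let $Q(v)=v^{-1}\int_0^v\psi\in[1,1+h]$ for $v\le1-D_n$. Place the remaining mass on the points $P_j$ so that $\pi[P_j,\infty)=D_j$. Thus $H\le H_0$ and $R\le2$.

Let $G(\tau)=G_0(\tau/\delta^2)$ for $\tau\le\delta^2b_n$, and let $G$ be affine on $[\delta^2b_n,1]$ with $G(1)=0$. For small $\delta$, the function $G$ is convex and its last piece has slope in $[-2,0)$. Put $g(z)=(z-1)^2/2$ for $z\ge1$. Use (A.1) with $E=2$, $\nu=x^2/\delta$ and $\omega=\delta^4$.

For all $v$ we have $vQ(v)\ge\int_0^v\psi$, with equality for $v\le1-D_n$. If $r(v)$ is the nondecreasing rearrangement of $r$, it follows that

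$$
A^-\ge\int_0^1\psi(v)\,r(v)^-\,dv,\quad\text{with equality if }\mathbb P(r<0)\le1-D_n.\tag{A.6}
$$

**Step 4. The upper bound.** Take a simple equilibrium with at most $k+1$ contracts and $J>2\delta^4$. By Lemma A.1(d), at most $k$ incentive options are in use. If $k=0$, then $\bar\tau\le0$, so $J\le2\delta^4+W(G(0))=2\delta^4+\delta^3a_1$.

Let $k\ge1$ and put $s=\bar\tau^+/\delta^2$. An incentive option has $g'(z-)=z-1\ge\Delta$. Lemma A.1(b) therefore gives $r^-\ge\nu(\Delta^+)^2-\omega$ for every option. By (A.6), the definition of $\theta_k$ and Lemma A.1(a),

$$
A^-\ge\nu\theta_k(\mathbb E\Delta^+)^2-2\omega\ge\delta^3\theta_ks^2-2\delta^4 .
$$

Since $J>0$, we have $A^-\le R\le2$, and hence $\bar\tau\le2\sqrt\delta$. For small $\delta$ this gives

$$
G(\bar\tau)\ge G_0(\min\{s,b_n\})-4\sqrt\delta\ge1+h .
$$

Only the points $P_j$ then contribute to $W(G(\bar\tau))$. By (A.5),

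$$
W(G(\bar\tau))\le\delta^3\max_j\Lambda_j(s)+4\sqrt\delta\,D_n .
$$

Lemma A.1(c) and (A.4) yield $\Pi_{k+1}\le\delta^3(a_{k+1}+\varepsilon/2+o(1))$, uniformly in $k$.

**Step 5. The lower bound.** For one contract, give the plan $(\alpha,\beta)=(0,1)$ to mass $D_0$ and leave everyone else outside. The equation $y=x(1-D_0)(1-y)$ gives $\tau=O(\delta^3)$. By Lemma 2.1(b) and (A.5), $\Pi_1\ge\delta^3(a_1-o(1))$.

For $1\le k\le n$, put $s=b_k/\theta_k\le b_n$, so that $\Lambda_k(s)-\theta_ks^2=a_{k+1}$. Fix $f\in\mathcal F_k$, independent of $\delta$, with $s^2\int\psi f^2\le s^2\theta_k+\varepsilon/2$. Take the value of $y$ for which $\tau=\delta^2s$.

Give the plan $(0,1)$ to the top mass $D_k$. Give the plan $(\xi f(v),0)$ to each quantile $v\le1-D_n$ with $f(v)>0$, and leave the rest outside. For $\alpha\le1$, the plan $(\alpha,0)$ has $\Delta=\alpha$, $r=-\nu\alpha^2$ and $\ell=\alpha^2/2$. The condition $\tau=x\,\mathbb E\Delta$ holds if

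$$
\xi\int_0^{1-D_n}f=\tau/x+D_k(1-y),
$$

which defines $\xi=(1+o(1))\delta^2s/x$.

We have $A^+=D_kP_k$ and $\mathbb E\ell=D_kG_0(s)+O(\delta^4)$. By (A.6), $A^-=\delta^3(s^2\int\psi f^2+o(1))$. Lemma 2.1(b) and (A.5) give $\Pi_{k+1}\ge\delta^3(a_{k+1}-\varepsilon/2-o(1))$. Monotonicity extends this bound to $k>n$.

Choosing $\delta$ small and rescaling profits by $\delta^{-3}$ completes the proof. ∎

### A.5. Proofs of Proposition 3.1 and Theorem 3.1(ii)

Put $\kappa=1/(2n)$ and $\rho=\delta^4$. We will use that $k\kappa/(1-\rho)\le k\kappa+\rho$ for $0\le k\le n$.

**Step 1. The buyers.** Define

$$
\Gamma(\tau)=\delta^{-2-(1-\tau)/\delta^3},\qquad G=\Gamma-\Gamma(1),\qquad L=\max\{|g'(0)|,\,x/\delta\},\qquad\omega=\delta,
$$

and let $c$ be given by (A.1). None of these depends on $n$. Let

$$
P_1=c/\delta,\qquad\tau_j=(j-2)\kappa+\delta^2,\qquad P_j=\Gamma(\tau_j)/\delta\quad(2\le j\le n+2).
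$$

All $\tau_j$ lie in $(0,1)$. Since $\Gamma(0)\le L$, we have $(1-2\delta)P_1>P_2>\dots>P_{n+2}\ge\delta^{-3}$. The *buyers* have types $P_j$, with masses determined by $\pi[P_j,\infty)=a_j/P_j$. Their total mass is $\eta\le\delta^3$.

**Step 2. The providers.** The other agents form groups $i=1,\dots,n+1$, with masses $w_i=w_1\rho^{i-1}$ summing to $1-\eta$. Put $\phi_0=0$ and, for $1\le i\le n$,

$$
\phi_i=\frac{\kappa}{xw_i},\qquad s_i=\frac{\delta x\kappa}{2(x+\kappa)}\,\rho^{\,n-i}.
$$

Let $s_{n+1}=x/\delta$ and $E=1/(xw_{n+1})$. Then $E\ge\delta^{-3}$ and $\phi_n=\kappa\rho E$, so $E-1>E/2>\phi_n$.

Give $g$ slope $s_i$ on $(1+\phi_{i-1},1+\phi_i)$ for $i\le n$, and slope $s_{n+1}$ beyond $1+\phi_n$. The resulting function is convex and $L$-Lipschitz.

Put $\gamma_i=\kappa\rho^i$ for $0\le i\le n$ and $\gamma_{n+1}=\gamma_n(s_n/c)^2$. Group $i$ has type $\gamma_i$. Since $\gamma_is_i^2$ and $\phi_i$ are both proportional to $\rho^{-i}$, we can choose $\nu$ to satisfy the identity in

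$$
\gamma_i\nu s_i^2=\delta x\phi_i,\qquad 2s_i(1+\phi_i)\le\delta x\phi_i\qquad(1\le i\le n).\tag{A.7}
$$

The inequality follows from $1/\phi_i\le x/\kappa$. Moreover $\nu s_1^2=\delta/(w_1\rho)\ge\delta^{-3}$ and $s_n\le\min\{1,\delta x/2\}$. In particular $\nu\ge1$, so Lemma A.1 applies.

The providers have types below $1$, so $R=\max_ja_j=1$. Also

$$
H\le\frac{P_1}{\gamma_{n+1}}=\frac{c^3}{\delta\kappa\rho^ns_n^2}\le C(x,\delta)^n,
$$

because $1/\kappa$ and $1/s_n$ grow linearly in $n$.

If $\tau\le\tau_j-2\delta^3$, then $G(\tau)\ge(\delta^{-2}-1)\Gamma(\tau_j)\ge P_j$. Hence

$$
W(G(\tau))\le a_{j-1}\qquad\text{whenever }\tau\le\tau_j-2\delta^3,\quad2\le j\le n+2.\tag{A.8}
$$

**Step 3. Proof of (a).** Since $J\le R=1$, it suffices to consider $K\le n+1$ and a simple equilibrium with $J>\delta$. At most $K-1$ incentive options are in use. Say that such an option has *level* $i$ if $g'(z-)=s_i$. By Lemma A.1(b), it then has $r\le-\nu s_i^2/2<0$.

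Every agent has $t\le\gamma r$, and $\mathbb E[t\mathbf 1_{r>0}]\le1$. Since $J>0$, it follows that

$$
\mathbb E\big[(\gamma|r|+\ell)\mathbf 1_{\Delta>0}\big]\le1.\tag{A.9}
$$

An option of level $i\le n$ has $\Delta\le\phi_i$. Its users from groups $i,\dots,n+1$ have mass at most $w_i/(1-\rho)$. They contribute at most $\kappa/(1-\rho)$ to $x\,\mathbb E\Delta^+$. Each other user has $\gamma\ge\gamma_i/\rho$, so (A.7) gives $x\Delta\le2\delta^3\gamma|r|$.

An option of level $n+1$ has $x\Delta\le x\phi_n+\delta\ell$. Over all such options, group $n+1$ contributes at most $x\phi_nw_{n+1}=\kappa\rho$ through the first term. Each other user has

$$
\gamma|r|\ge\tfrac12\delta x\phi_n(s_{n+1}/s_n)^2\ge x\phi_n/\delta,
$$

and hence $x\Delta\le\delta(\gamma|r|+\ell)$.

We combine these bounds with (A.9) and Lemma A.1(a). If level $n+1$ is not used, then

$$
\bar\tau\le(K-1)\kappa+\rho+2\delta^3\le\tau_{K+1}-2\delta^3 .
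$$

If it is used, at most $K-2$ incentive options have lower levels, and

$$
\bar\tau\le(K-2)\kappa+\rho+\kappa\rho+\delta\le(K-2)\kappa+2\delta .
$$

Let $j=K+\lfloor4\delta n\rfloor+1$, so that $(j-K)\kappa>2\delta$. If $j>n+2$, then (a) follows from $J\le1$. Otherwise $\bar\tau\le\tau_j-2\delta^3$ in both cases. Lemma A.1(c) and (A.8) then give $J\le a_{j-1}+\delta$.

**Step 4. The menu for $K=k+2$, where $0\le k\le n$.** Let $S_0$ be the outside option, and offer

$$
S_i=(-5\delta x\phi_i,\ 2s_i,\ 0),\qquad i=1,\dots,k .
$$

Since $s_i<2s_i<s_{i+1}$, the unique optimal choice under $S_i$ is $z=\max\{1+\phi_i,y\}$. Thus $0\le\Delta\le\phi_i$, with $\Delta=\phi_i$ when $y\le1$. At every $y$ we have $t\le p$, because the agent could exert the outside effort. By (A.7), we also have $t\ge t-\ell=p-2s_ie\ge-6\delta x\phi_i$.

The gain from $S_i$ is $-t-4\delta x\phi_i\,\gamma/\gamma_i$. It lies in $[\delta x\phi_i,6\delta x\phi_i]$ if $\gamma\le\gamma_i$, and it is negative if $\gamma\ge\gamma_{i-1}$. Moreover $\phi_i>6\phi_{i-1}$. So among $S_0,\dots,S_k$, and at every $y$, group $i$ strictly prefers $S_{\min\{i,k\}}$ and the buyers strictly prefer $S_0$. Consequently these options contribute at most $k\kappa+\rho<\tau_K$ to $x\,\mathbb E\Delta^+$.

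Let $y^*<1$ be the value of $y$ with $\tau=\tau_K$. Add two contracts.

- The contract $I=(p_I,0,1)$ induces zero effort and has $r=1$. Choose $p_I$ so that, at $y^*$, its value of $t$ lies in $[(1-\delta)P_K,P_K)$ and exceeds every type below $P_K$.
- The contract $T=(p_T,2c,1)$ induces effort $E$ and has $r=1-4\nu c^2$. Choose $p_T$ so that, at $y^*$, group $n+1$ is indifferent between $T$ and $S_k$. Its common gain from them is some $U\in[0,6\delta x\phi_n]$.

Every other type exceeds $\gamma_{n+1}$ by at least $\gamma_n/2$. At $y^*$, its gain from $T$ is therefore at most

$$
U-\gamma_n\nu c^2=U-\delta x\phi_n(c/s_n)^2<0 .
$$

**Step 5. Uniqueness.** The minimized cost (2.1) under $I$ or $T$ does not depend on $y$. Under each of $S_0,\dots,S_k$ it is strictly decreasing in $y$.

If $y<y^*$, group $n+1$ strictly prefers $T$ to every other option. Then $x\,\mathbb Ee\ge xw_{n+1}E=1>y$, so there is no such equilibrium.

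If $y>y^*$, nobody chooses $T$, and $I$ has $\Delta\le0$. Then $x\,\mathbb E\Delta^+<\tau_K<\bar\tau$, contrary to Lemma A.1(a).

At $y=y^*$, all choices are determined except the mass $\zeta\in[0,w_{n+1}]$ choosing $T$. The quantity $x\,\mathbb Ee$ is affine and strictly increasing in $\zeta$, since $E-1>\phi_n$. By the same two estimates, it is below $y^*$ at $\zeta=0$ and above $y^*$ at $\zeta=w_{n+1}$. Hence there is exactly one equilibrium.

**Step 6. Profit.** Contract $I$ is bought by mass $a_K/P_K$, with margin at least $(1-\delta)P_K-G(\tau_K)\ge(1-2\delta)P_K$. It earns at least $a_K-2\delta$. The contracts $S_i$ lose at most $6\delta(k\kappa+\rho)\le4\delta$ in total.

Each of the groups $1,\dots,k$ contributes $\kappa$ to $x\,\mathbb E\Delta$. The users of $I$ have $\Delta\ge-1$, and everyone else has $\Delta\ge0$. Thus

$$
k\kappa+\delta^2=x\,\mathbb E\Delta\ge k\kappa+x\zeta E/2-x\eta .
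$$

As $x\eta\le\delta^2$, we obtain $x\zeta E\le4\delta^2$. The loss on each user of $T$ is

$$
\ell-t=\ell+U-\gamma_{n+1}r\le xE/\delta+10\delta x\phi_n\le2xE/\delta .
$$

So $T$ loses at most $8\delta$, and $J\ge a_K-14\delta$. This proves (b) for $2\le K\le n+2$, and therefore for larger $K$.

**Step 7. One contract.** Offer $(p,0,1)$, with $p$ chosen so that $t=(1-\delta)P_1$ at $y=1$. There is no incentive option, so Lemma A.1(a) gives $y<1$ in every equilibrium. For such $y$,

$$
t=(1-\delta)P_1-c(1-y)\in[(1-2\delta)P_1,\,(1-\delta)P_1].
$$

Exactly the agents of type $P_1$ buy. The equation $y=x(1-a_1/P_1)(1-y)$ has a unique solution. Since $\ell\le L\le\delta P_1$, the profit is at least $(1-3\delta)a_1$. This completes the proof of Proposition 3.1.

**Step 8. Theorem 3.1(ii).** Change the sequence by at most $\varepsilon/2$ so that it is constant and positive from some index $n+2\ge3$ onward. By a change of units we may take this constant to be $1$. Now apply Proposition 3.1 with $4\delta n<1$ and $14\delta\le\varepsilon/2$. ∎

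### A.6. Proof of Corollary 3.1

**Step 1. Limits of equilibria.** Fix $x$ and $E$. Suppose $\mu_i\to\mu$ and $\lambda_i\to\lambda$ uniformly, $\pi_i\to\pi$ weakly on a common compact set, and menus $\mathscr C_i$ of a fixed size converge to $\mathscr C$. Choose an equilibrium for each $i$. Along a subsequence, these laws converge weakly, and so the values $y_i$ converge.

The excess of (2.1) over its minimum across options and efforts converges uniformly to the corresponding continuous function for the limit. Its expectation is zero for each $i$, hence also in the limit. The limit law is therefore an equilibrium of $\mathscr C$, and the profits converge to its profit.

**Step 2. Restricting the contracts.** Apply Theorem 3.1(ii) with error $\varepsilon/3$ and $a_K=a_N$ for $K>N$. By Step 1, we can perturb its first $N$ menus so that every contract has $\alpha>0$ and $0<\beta<1$, while every equilibrium of the $K$th menu earns at least $a_K-\varepsilon/2$.

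Add a constant $M$ to $\mu$ and add $\beta M$ to each premium. This raises the cost of every option by $M$ and changes no profit. For large $M$, the function $\mu$ and all premiums in these menus are positive. Choose a box of the required form that contains the menus.

**Step 3. Smoothing.** Let $\mu_i$ be the $i$th Bernstein polynomial of $\mu$ on $[0,(1+x)E]$ plus $\exp(-z)/i$, and let $\lambda_i(z)=2+\exp(-z)/i$. These functions have the required properties and converge uniformly to $\mu$ and $2$. Obtain $\pi_i$ by adding small uniform noise, shrinking to zero, to $\gamma$ or to all three components of the type.

Fix $K\le N$. Suppose that, for infinitely many $i$, some menu of at most $K$ contracts from the box had an equilibrium earning more than $a_K+\varepsilon$. Compactness and Step 1 would then contradict the bound $\Pi_K\le a_K+\varepsilon/3$ in the limit market. In the same way, for large $i$, every equilibrium of the $K$th menu from Step 2 earns at least $a_K-\varepsilon$. ∎

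### A.7. Proof of Theorem 4.1

**Step 1. Blocks.** Take a simple equilibrium of any finite menu with $J>0$. By Lemma 2.1(a), $A^-\le A^+\le R$. Arrange its plans along $(0,1)$ in increasing order of $r$. Cut this interval at $F(0)$ and at the points $\pi\big((0,\gamma_{\min}H^{i/m}]\big)$ for $1\le i<m$.

There are at most $m+1$ blocks. On each block $(v,v')$, either $r\le0$ throughout or $r>0$ throughout, and

$$
Q(v')\le H^{1/m}Q(v+).\tag{A.10}
$$

**Step 2. Three plans per block.** Redistribute the mass of each block among its plans so as to minimize the integral of $\ell$, keeping its total mass and the integrals of $r$ and $e$ fixed. This is a feasible, bounded linear program with three equality constraints. It has an optimal solution supported on at most three plans.

The resulting allocation, marked by tildes, has at most $3m+3$ plans. It has the same average effort, and $\mathbb E\tilde\ell\le\mathbb E\ell$. By Lemma 2.1(b),

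$$
\Pi_{3m+3}\ge\tilde A^+-\tilde A^--\mathbb E\ell .
$$

**Step 3. Comparing payments.** For a block $(v,v')$, let $r_1$ and $r_2$ be the smallest and largest of its original values of $r$. The intervals $[r_1,r_2)$ of different blocks are disjoint, and $\tilde F=F$ outside their union. On $[r_1,r_2)$ we have $F\in(v,v')$ and $\tilde F\in[v,v']$. Also $\int_{r_1}^{r_2}\tilde F=\int_{r_1}^{r_2}F$, because the block's integral of $r$ is preserved.

On a block with $r>0$, we have $Q(F+)\le Q(v')$ and $Q(\tilde F+)\ge Q(v+)$. On a block with $r\le0$, we have $Q(F)\ge Q(v+)$ and $Q(\tilde F)\le Q(v')$. Together with (A.10), these give

$$
\tilde A^+\ge H^{-1/m}A^+,\qquad\tilde A^-\le H^{1/m}A^- .
$$

Therefore

$$
J-\Pi_{3m+3}\le(1-H^{-1/m})R+(H^{1/m}-1)R\le2(H^{1/m}-1)R,
$$

which proves (i).

**Step 4. The lower bound.** Apply Proposition 3.1 with $a_1=\dots=a_{n+1}=0$ and $\delta=\min\{\varepsilon/14,1/x\}$. This $\delta$ does not depend on $n$. If $K\le n/2$, then $K+\lfloor4\delta n\rfloor\le n+1$, so $\Pi_K\le\delta\le\varepsilon R$. Part (b) of that proposition supplies the required menu of $n+2$ contracts. ∎
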